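# Learning and Recalling Representations for Context-Dependent Decision-Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who return to a familiar situation recognize it instead of learning it again. We determine what this ability is worth in sequential linear bandits. An agent plays $S$ tasks in $\mathbb R^d$, each for $N\ge d^2$ rounds. Every task lies in one of $m$ unknown $r$-dimensional subspaces, called contexts. The active context is hidden, changes fewer than $L$ times, and may recur. For $r\ge2$ we prove that the minimax regret is, up to logarithmic factors,
$$Sr\sqrt N+\sqrt{\kappa LSN}+d\sqrt{\min\{mr,S\}\,SN},\qquad \kappa=\sqrt{r\min\{m,d\}\min\{mr,d\}}.$$
The three terms are the costs of acting in a context, recalling it after a switch, and learning it once. The algorithm needs no task diversity, no separation between contexts, and no knowledge of $m$, $r$ or $L$.

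## I. Introduction

In the Wisconsin Card Sorting Task (WCST), the sorting rule changes many times without warning, but there are only three rules. A participant who has met all three has no new rule to learn. What remains is to notice each change and work out which old rule has returned.

Qin, Menara, Oymak, Ching and Pasqualetti [1] used the WCST to motivate linear bandits whose low-dimensional representation depends on a hidden context. Their algorithm probes for changes and restarts when it finds one, so it pays for a new representation at every switch. We ask how much an agent gains by keeping what it has learned. Such an agent must build a library of representations from unlabeled tasks. It must also find the relevant entry from scalar rewards, at a much lower cost than learning it again.

**Related Work.** A single linear bandit on the ball has minimax regret $\Theta(d\sqrt N)$ [3]. One representation shared by diverse tasks is studied in [4], [5]. Without diversity, the best published bound we know is $\tilde O(Sr\sqrt N+d(SN)^{2/3}+Sd^2+Nr)$ [6], [7]. For changing contexts, the extended version [2] of [1] obtains $\tilde O(Sr\sqrt N+dr\sqrt{LSN})$ with diverse tasks, and [8] treats a related contextual model. Both start afresh after a change.

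Memory for recurring environments was introduced for experts in [9] and extended to sparse multi-armed bandits in [10]. Finitely many recurring bandit tasks are considered in [11]. If the $m$ subspaces are known, corralling [12] selects among them at a multiplicative price $\sqrt m$. Adaptive sensing of sparse vectors [13] and nonadaptive recovery from unions of subspaces [14] are also related.

**Paper Contribution.** We determine the minimax regret for recurring contexts in all six parameters (Theorem III.1). Its central quantity, the recall complexity $\kappa$, appears to be new. We give a probing scheme that attains $\kappa$ for every library, and construct libraries for which no adaptive scheme does better. We then show that the library can be learned from unlabeled tasks in any order, at the cost that would be unavoidable with labels. The result is statistical: recall runs in polynomial time, but learning the library takes exponential time.

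We borrow weighted majority [15], switching priors [16], checks at random scales [17], greedy growth of a span [18], [19], and the elliptical potential [20]. The one-sided likelihood-ratio argument in the lower bound is in the spirit of [21].

**Notation.** $P_V$ is the orthogonal projection onto $V$, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. $\tilde O$ hides powers of $\log(2SN)$.

## II. Problem Setup

The agent plays tasks $\theta_1,\dots,\theta_S\in\mathbb R^d$, fixed in advance, for $N$ rounds each. During task $s$, the action $x_t$ earns
$$y_t=x_t^\top\theta_s+\eta_t,$$
where $\eta_t$ is conditionally $1$-sub-Gaussian. We work under the conditions of [1], with the two norm bounds fixed so that constants are absolute.

**Assumption II.1.** The action set is the unit ball, $1\le\|\theta_s\|\le2$ for all $s$, and $N\ge d^2$.

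The regret $R_{SN}$ is the sum of $\|\theta_s\|-x_t^\top\theta_s$ over all rounds. Each round contributes between $0$ and $4$. To *commit* to an estimate $\hat\theta$ is to play $\hat\theta/\|\hat\theta\|$, or $0$ if $\hat\theta=0$. This costs at most $2\|\hat\theta-\theta\|^2$ per round, because
$$\|\theta\|-\frac{\theta^\top\hat\theta}{\|\hat\theta\|}=\frac{\|\theta\|}{2}\left\|\frac{\theta}{\|\theta\|}-\frac{\hat\theta}{\|\hat\theta\|}\right\|^2\le2\|\hat\theta-\theta\|^2.\tag{1}$$

A task sequence belongs to $\mathcal I(m,r,L)$ if there are subspaces $V_1,\dots,V_m$ of dimension at most $r$ and labels $k_s\in[m]$ such that $\theta_s\in V_{k_s}$ and $k_1,\dots,k_S$ has at most $L$ runs. A run is a maximal block of equal labels. The subspaces may intersect or be arbitrarily close, and the tasks need not span them. The agent knows only $d$, $N$ and $S$.

The *recall complexity* is
$$\kappa=\kappa(m,r,d)=\sqrt{r\min\{m,d\}\min\{mr,d\}}=\begin{cases}mr,&m\le d/r,\\ \sqrt{mrd},&d/r\le m\le d,\\ d\sqrt r,&m\ge d.\end{cases}$$

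## III. Learning and Recalling Representations

We first state the main result. We then prove the lower bound, solve the recall problem for a known library, and finally show how to learn the library.

**Theorem III.1 (Minimax Regret with Recurring Contexts).** Let $1\le m\le L\le S$, $1\le r\le d$, and
$$\Psi=Sr\sqrt N+\sqrt{\kappa LSN}+d\sqrt{\min\{mr,S\}\,SN}.$$

(a) Algorithm 3 satisfies $\mathbb ER_{SN}=\tilde O(\Psi)$ on every sequence in $\mathcal I(m,r,L)$.

(b) If $r\ge2$ and the noise is standard Gaussian, every policy has $\mathbb ER_{SN}\ge c\Psi/(\log d)^{1/4}$ on some sequence in $\mathcal I(m,r,L)$. △

The proof of (b) shows where each term comes from. The first is incurred even if the current subspace is known. The second is incurred even if the library and the switching times are known. The third is incurred even if the labels are known.

We use three standard facts [22].

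* **(R1)** A standard Gaussian $p\times q$ matrix has, with probability at least $1-2e^{-ct^2}$, all singular values in $[\sqrt p-\sqrt q-t,\sqrt p+\sqrt q+t]$.
* **(R2)** If $g\sim\mathcal N(0,I_q)$, then $\mathbb E\exp(c(\|g\|-\sqrt q)^2)\le2$.
* **(R3)** Let $G$ have $n\ge C(r+t)$ rows and independent uniform entries $\pm n^{-1/2}$. For a fixed subspace of dimension at most $r+1$, with probability at least $1-2e^{-t}$, all its vectors satisfy $\frac12\|v\|\le\|Gv\|\le2\|v\|$.

### A. Limits of recall

A *sensing procedure with energy $\mathcal E$* for a random vector $u\in\mathbb R^p$ chooses $z_1,\dots,z_n$ adaptively, with $n$ arbitrary and $\sum_t\|z_t\|^2\le\mathcal E$. It observes $y_t=z_t^\top u+\eta_t$ with standard Gaussian noise, and outputs $\hat u$ with $\|\hat u\|\le1$. We call $u$ *$\mathcal E$-hard* if every such procedure has $\mathbb E\,\hat u^\top u\le10^{-3}$.

We only use vectors of the form
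$$u=B_k\alpha/\sqrt q,\tag{2}$$
where $k$ is uniform on $[m]$, $\alpha\sim\mathcal N(0,I_q)$ is independent of $k$, and each $B_k\in\mathbb R^{p\times q}$ has its $q$ singular values in $[1/2,2]$.

**Lemma III.2 (From Sensing to Regret).** Suppose $u$ in (2) is $\mathcal E$-hard, $p<d$ and $n\ge\mathcal E$. There is a random task $\theta\in\mathbb R\times\operatorname{span}(B_k)\times\{0\}$ with $1\le\|\theta\|\le2$ on which every policy has expected regret at least $c\sqrt{\mathcal En}$ in $n$ rounds. △

*Proof.* Put $\varepsilon=10^{-4}(\mathcal E/n)^{1/4}$. Let $\theta=(1,\varepsilon u,0)$ if $\|u\|\le10^4$, and $\theta=(1,0,0)$ otherwise. Write actions as $(x_0,z,x')$. Since $x_0\le1-\|z\|^2/2$, the regret of a round on the event $\|u\|\le10^4$ is at least
$$\varepsilon^2\|u\|^2/3+\|z\|^2/2-\varepsilon z^\top u.$$

Simulate the policy with rewards $x_0+\varepsilon z^\top u+\eta$. This agrees with the true run on that event. Give weight $\omega_t=1$ to each round until $\sum_t\|z_t\|^2$ would exceed $n\varepsilon^2$. Give that round the weight in $[0,1)$ for which $\sum_t\omega_t\|z_t\|^2=n\varepsilon^2$, and give later rounds weight $0$.

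By Cauchy–Schwarz, $\hat u=\sum_t\omega_tz_t/(n\varepsilon)$ has norm at most $1$. Computing it requires only the observations of rounds with weight $1$. Their sensing vectors $\varepsilon z_t$ have energy at most $n\varepsilon^4\le\mathcal E$, so $\mathbb E\,\hat u^\top u\le10^{-3}$.

Regrets are nonnegative, and either $\sum\omega_t=n$ or $\sum\omega_t\|z_t\|^2=n\varepsilon^2$. On the event $\|u\|\le10^4$, the total regret is therefore at least
$$n\varepsilon^2\left(\tfrac13\min\{\|u\|^2,1\}-\hat u^\top u\right).$$
The Paley–Zygmund inequality gives $\mathbb P(\|\alpha\|^2\ge q/2)\ge1/12$, so $\mathbb E\min\{\|u\|^2,1\}\ge1/96$. Discarding the event $\|u\|>10^4$ changes the expectation of the bracket by at most $2\mathbb E\|u\|^2/10^4\le8\cdot10^{-4}$. The expected regret is thus at least $10^{-3}n\varepsilon^2$. ∎

The isotropic vector $u\sim\mathcal N(0,I_p/p)$ is $10^{-6}p^2$-hard. Indeed, with $\Lambda=\sum z_tz_t^\top$, its posterior covariance is $(pI+\Lambda)^{-1}\succeq I/p-\Lambda/p^2$. Hence $\mathbb E\|\mathbb E[u\mid y]\|^2\le\mathcal E/p^2$. The next theorem is the counterpart for a library.

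**Theorem III.3 (Lower Bound for Recall).** There is a constant $C_1$ such that, whenever $C_1\le m\le p$ and $p\ge C_1q$, the matrices $B_k$ can be chosen so that $u$ in (2) is $\mathcal E$-hard with $\mathcal E=c\,\kappa(m,q,p)/\sqrt{\log p}$. △

The procedure knows the library, so the construction must work against all measurements at once. Write
$$\rho=q/p,\qquad \nu=\rho+1/m,\qquad \Sigma_k=B_kB_k^\top,\qquad D_k=\Sigma_k-\rho I.$$

**Lemma III.4 (A Hard Library).** Under the hypotheses of Theorem III.3, there are $B_k$ with singular values in $[1/2,2]$ such that $\frac1m\sum_k\Sigma_k\preceq8\nu I$ and, for all $w$ and all $b\ne0$,
$$\sum_{k=1}^m\frac{(w^\top D_kb)^2}{b^\top(\Sigma_k+\rho I)b}\le C\|w\|^2\log p.\tag{3}$$
△

*Proof.* Give the $B_k$ independent $\mathcal N(0,1/p)$ entries. Apply (R1) to each $B_k$ and to $[B_1,\dots,B_m]$. For large $C_1$, the first two properties hold with probability at least $3/4$.

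For a unit vector $b$, let $f_k(b)=D_kb/(\|B_k^\top b\|^2+\rho)^{1/2}$. Fix unit vectors $w,b$. The vector $a=B_k^\top b\sim\mathcal N(0,I_q/p)$ is independent of $(I-bb^\top)B_k$, and
$$D_kb=(\|a\|^2-\rho)b+(I-bb^\top)B_ka.$$
Consequently, for a standard Gaussian scalar $g$,
$$\sqrt p\,|w^\top f_k(b)|\le\sqrt2\,\big|\sqrt p\|a\|-\sqrt q\big|+|g|.$$
By (R2) and independence over $k$, we have $\mathbb E\exp\big(cp\sum_k(w^\top f_k(b))^2\big)\le2^m\le2^p$.

Take a $1/p$-net of the sphere with at most $(3p)^p$ points. By Markov's inequality and a union bound, with probability at least $3/4$ we have $\sum_k(w^\top f_k(b))^2\le C\log p$ for all pairs in the net.

When $\|B_k\|\le2$, the map $f_k$ is bounded by $3$. Its numerator is $4$-Lipschitz, and its denominator is $2$-Lipschitz and at least $p^{-1/2}$. So $f_k$ is $10\sqrt p$-Lipschitz. Moving $(w,b)$ to the net changes each $w^\top f_k(b)$ by at most $13/\sqrt p$. It therefore changes the vector of these $m\le p$ numbers by at most $13$ in norm. This proves (3). ∎

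*Proof of Theorem III.3.* By conditioning on its random seed, we may assume that the procedure is deterministic. Rescale it so that it measures $v=B_k\alpha$ with energy $E=\mathcal E/q$. Let $\mathbb P_k$ be the law of the data when $v\sim\mathcal N(0,\Sigma_k)$, and $\mathbb Q$ the law when $v\sim\mathcal N(0,\rho I)$. Write $\bar{\mathbb E}$ for expectation when the data follow $\mathbb Q$ and $k$ is independent and uniform. Put
$$\zeta=E\sqrt{\nu\log p/m}.$$
Since $\kappa(m,q,p)^2\le2q^2m/\nu$, we can make $\zeta$ an arbitrarily small constant by choosing $c$ small.

*Step 1: whitening.* Let $Z$ have rows $z_t^\top$. Each $z_t$ is a function of the earlier data. Integrating out $v\sim\mathcal N(0,\Sigma)$ shows that the density of the data at $y$ equals the $\mathcal N(0,I+Z\Sigma Z^\top)$ density at $y$, with $Z=Z(y)$. The same holds for every initial segment of the data.

Let $I+\rho ZZ^\top=FF^\top$ be the lower-triangular Cholesky factorization, and set
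$$\xi=F^{-1}y,\qquad W=F^{-1}Z,\qquad T_k=WD_kW^\top.$$
Row $t$ of $F$ and row $w_t^\top$ of $W$ are determined before $y_t$ is seen. Under $\mathbb Q$, the conditional density of $y_t$ is the standard Gaussian density at $\xi_t$ divided by $F_{tt}$. Thus $\xi_t$ is standard Gaussian given the past. Also $\sum\|w_t\|^2\le E$, because $FF^\top\succeq I$.

Since $I+Z\Sigma_kZ^\top=F(I+T_k)F^\top$,
$$2\log\frac{d\mathbb P_k}{d\mathbb Q}=-\log\det(I+T_k)+\xi^\top T_k\xi-\xi^\top T_k(I+T_k)^{-1}T_k\xi.$$
If $\|T_k\|\le1/2$, this gives
$$2\log\frac{d\mathbb P_k}{d\mathbb Q}\ge X_k-2\|T_k\xi\|^2,\qquad X_k=\xi^\top T_k\xi-\operatorname{tr}T_k.\tag{4}$$
With $b_t=\sum_{i\le t}\xi_iw_i$, we have
$$X_k=\sum_t\left[2\xi_t\,w_t^\top D_kb_{t-1}+(\xi_t^2-1)\,w_t^\top D_kw_t\right].$$
This is a sum of $\mathbb Q$-martingale differences. Its predictable quadratic variation is at most $4A_k+2\|T_k\|_F^2$, where $A_k=\sum_t(w_t^\top D_kb_{t-1})^2$.

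*Step 2: using the library.* Let $b'_1,\dots,b'_n$ be random vectors that do not depend on $k$, and let $Y_k=\max_t b_t'^\top(\Sigma_k+\rho I)b'_t$. By (3), on every sample path,
$$\sum_kY_k^{-1}\sum_t(w_t^\top D_kb'_t)^2\le CE\log p,$$
where $0/0$ is read as $0$. Cauchy–Schwarz then gives
$$\bar{\mathbb E}\Big(\sum_t(w_t^\top D_kb'_t)^2\Big)^{1/2}\le\Big(\frac{CE\log p}{m}\,\bar{\mathbb E}Y_k\Big)^{1/2}.$$

Apply this with $b'_t=b_{t-1}$, with $b'_t=b_n$, and with $b'_t=W^\top\xi'$ for an independent $\xi'\sim\mathcal N(0,I_n)$. In each case, using Doob's inequality for the first,
$$\bar{\mathbb E}Y_k\le4\,\bar{\mathbb E}\sum_tw_t^\top(\Sigma_k+\rho I)w_t\le36\nu E.$$
Moreover $\mathbb E_{\xi'}\|T_k\xi'\|^4\le3\|T_k\|_F^4$, so Hölder's inequality gives $\mathbb E_{\xi'}\|T_k\xi'\|\ge\|T_k\|_F/\sqrt3$. The three choices therefore yield
$$\bar{\mathbb E}\left[\sqrt{A_k}+\|T_k\xi\|+\|T_k\|_F\right]\le C\zeta.$$

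*Step 3: conclusion.* Except with probability $C\sqrt\zeta$, each of $A_k$, $\|T_k\xi\|^2$ and $\|T_k\|_F^2$ is at most $\zeta$. Stop the martingale just before its predictable variation exceeds $6\zeta$, and apply Chebyshev's inequality. Outside a further event of probability $6\sqrt\zeta$, we also have $|X_k|\le\zeta^{1/4}$. By (4),
$$\frac1m\sum_k\operatorname{TV}(\mathbb P_k,\mathbb Q)=\bar{\mathbb E}\Big(1-\frac{d\mathbb P_k}{d\mathbb Q}\Big)_+\le C\zeta^{1/4}.$$
Finally, $0\le\hat u^\top\Sigma_k\hat u\le4$ and $\bar{\mathbb E}\,\hat u^\top\Sigma_k\hat u\le8\nu$. Under the true law, Cauchy–Schwarz gives
$$(\mathbb E\,\hat u^\top u)^2\le\mathbb E\,\hat u^\top\Sigma_k\hat u\le8\nu+C\zeta^{1/4}\le10^{-6}$$
for large $C_1$ and small $c$. ∎

*Proof of Theorem III.1(b).* Form $g$ consecutive groups of $\lfloor S/g\rfloor$ identical tasks, and let any remaining tasks repeat the last one. Draw the $g$ tasks independently from Lemma III.2, with $\mathcal E\le d^2$. Earlier groups give the policy only independent randomness. So the expected regret is at least $c\sqrt{\mathcal EgSN}$. We use this three times.

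* Take $g=S$ and $u$ isotropic with $p=r-1$. All tasks lie in one context, and the bound is $cSr\sqrt N$.
* Take $g=\min\{mr,S\}$ and $u$ isotropic with $p=d-1$. Let each successive batch of $r$ groups span a context. There are at most $m\le L$ contexts and runs, and the bound is $cd\sqrt{gSN}$.
* Take $g=L$ and use Theorem III.3 with $p=d-1$, $q=r-1$ and $\min\{m,p\}$ matrices. The bound is $c\sqrt{\kappa LSN}/(\log d)^{1/4}$. If the hypotheses of that theorem fail, then $m\le C$ or $d\le Cr$. In that case $\kappa\le Cr^2$, and the first bound already covers this term.

The largest of the three bounds proves the claim. ∎

### B. Recall from a known library

Let $\ell=\lceil C_0\log(2SN)\rceil$, where $C_0$ is a large constant. No other constant depends on $C_0$. An event holds *with high probability* (w.h.p.) if, given the past, it fails with probability at most $(2SN\ell)^Ce^{-\ell}$. We intersect only polynomially many such events, so their total failure probability is at most $(2SN)^{-10}$.

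***1) Scan.*** The routine $\mathrm{Scan}(H,\delta)$ plays each vector of an orthonormal basis of the subspace $H$ for $\lceil2\ell/\delta^2\rceil$ rounds and averages the rewards. It returns $P_H\theta+\xi$, where $\mathbb Ee^{a^\top\xi}\le e^{\delta^2\|a\|^2/(4\ell)}$ for all $a$. For a vector $a$ and a subspace $V$ fixed before the scan, w.h.p.,
$$|a^\top\xi|\le\delta\|a\|,\qquad\|P_V\xi\|\le\delta\sqrt{\dim V}.\tag{5}$$

***2) Recall algorithm.*** Consider a library $\mathcal V=\{V_1,\dots,V_M\}$ of subspaces of dimension at most $r$. A first scan gives each subspace one candidate direction, which may be mostly noise. A second scan tests only these directions. The dimension-dependent error in the resulting scores involves only the product of the two accuracies. Balancing the costs of the two scans produces the geometric mean in $\kappa$.

Put $r'=r+1$, $d_1=\min\{Mr',d\}$, $d_2=\min\{M,d\}$ and $\kappa'=\sqrt{r'd_1d_2}$.

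> **Algorithm 1: $\mathrm{Recall}(\mathcal V,\Delta)$**
>
> Start with $\hat\theta=0$ and $\delta=2$. While $\delta>\Delta$:
> 1. Set $V_k^+=V_k+\operatorname{span}(\hat\theta)$, and $\delta_i=(\delta/100)\sqrt{d_i/\kappa'}$ for $i=1,2$.
> 2. Let $v_1=\mathrm{Scan}(\sum_kV_k^+,\delta_1)-\hat\theta$ and $g_k=P_{V_k^+}v_1$.
> 3. Let $v_2=\mathrm{Scan}(\operatorname{span}(g_1,\dots,g_M),\delta_2)-\hat\theta$. Choose $\hat k$ to maximize $g_k^\top v_2$.
> 4. Replace $\hat\theta$ by the projection of $\mathrm{Scan}(V_{\hat k}^+,\delta/(10\sqrt{r'}))$ onto the ball of radius $\delta$ around $\hat\theta$. Halve $\delta$.
>
> Return $\hat\theta$.

**Theorem III.5 (Upper Bound for Recall).** Let $\|\theta\|\le2$, $M\le16S\ell$, $\Delta\ge1/N$, and $e=\min_k\operatorname{dist}(\theta,V_k)$. Algorithm 1 uses at most $C\ell(\kappa(M,r,d)+r^2)/\Delta^2$ rounds, and w.h.p.
$$\|\hat\theta-\theta\|\le\max\{\Delta,12e\}.$$
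△

For one task from a known library of $m$ subspaces, take $\Delta^4=(\kappa+r^2)/N$ and then commit. By (1), the regret is $r\sqrt N+\sqrt{\kappa N}$ up to logarithms. For $r\ge2$, Section III-A shows that this is optimal in the worst case. The price of selecting a representation is therefore additive, whereas corralling gives $r\sqrt{mN}$.

*Proof of Theorem III.5.* Since $d_2\le d_1\le r'd_2$, we have $d_1,d_2\le\kappa'$. Hence $\delta_i\le\delta/100$ and $\delta_1\delta_2\sqrt{r'}=10^{-4}\delta^2$. The first two scans have dimensions at most $d_1$ and $d_2$. An iteration thus takes at most $C\ell(\kappa'+r^2)/\delta^2$ rounds, and summing this geometric series bounds the cost.

Suppose an iteration starts with $v=\theta-\hat\theta$ satisfying $\|v\|\le\delta$, and that $e\le\delta/4$. Write $P_k=P_{V_k^+}$, and let $\xi_1,\xi_2$ be the errors of the first two scans. Then $g_k=P_kv+P_k\xi_1$ and
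$$g_k^\top v_2=\|P_kv\|^2+(P_kv)^\top\xi_1+g_k^\top\xi_2.$$
By (5), w.h.p. for all $k$, the last two terms have total magnitude at most
$$\delta_1\delta+\delta_2(\delta+\delta_1\sqrt{r'})\le0.03\,\delta^2.$$
Because $\operatorname{dist}(\theta,V_k^+)^2=\|v\|^2-\|P_kv\|^2$, it follows that
$$\operatorname{dist}(\theta,V_{\hat k}^+)^2\le e^2+0.06\,\delta^2\le(0.35\,\delta)^2.$$
The third scan therefore has error at most $0.45\,\delta$. Projecting onto a ball that contains $\theta$ does not increase this error.

By induction, the error is at most the current $\delta$ until the loop ends or $\delta<4e$ for the first time. In the second case, all later steps have total length at most $2\delta$. The final error is then at most $3\delta<12e$. ∎

### C. Learning the library with contextual changes

For now, fix guesses $m\le2S$ and $r\le d$, and an accuracy $\varepsilon$. Call them *admissible* if
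$$\ell^6r/\sqrt N\le\varepsilon^2\le10^{-4}.\tag{6}$$
Put $\gamma=100\varepsilon\le1$ and $K=\kappa(m,r,d)+r^2\le2dr$.

***1) Two memories.*** A *memory* holds a list of vectors, called records, and probability weights on label sequences $h=(h_1,\dots,h_S)$. Here $h_j$ is a guess of the context of the $j$th record. When there are $n$ records, $h$ *proposes* a subspace built from the records $j\le n$ with $h_j=h_{n+1}$.

In each task, a test declares every proposal passed or failed. If the passing weight is below a threshold $\lambda$, the memory is *updated*: failing weights are multiplied by $\lambda$, the weights are normalized, and one record is appended.

Without normalization, each update would multiply the total weight by at most $2\lambda$. The outcome for $h$ in the $j$th update depends on $h$ only through $h_1,\dots,h_j$. So if a word $(h_1,\dots,h_n)$ has prior mass $\pi$ and fails in $\mu$ of the first $n$ updates, then
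$$\pi\lambda^\mu\le(2\lambda)^n.\tag{7}$$
This holds on every sample path, so the word may be chosen in hindsight.

The *long-term memory* supplies the library. It has labels $[m]$, a uniform prior, and $\lambda=1/(4m)$. A proposal is the span of the top $r$ left singular vectors of the selected records, or the span of those records if their rank is smaller.

The *working memory* tracks the current context. It has labels $\{0,\dots,m\}$ and $\lambda=1/4$. Under its prior, the first label is uniform. Each later label is redrawn uniformly with probability $1/S$ and is otherwise repeated. A proposal is built greedily from the selected records in order. A record is added if its distance from the current span exceeds $4\gamma$ and that span has dimension below $r\ell$.

***2) MemRepL algorithm.*** Testing both memories accurately in every task would cost too much. We test them at random scales, so that an error is caught with probability proportional to its square, until that probability reaches one.

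> **Algorithm 2: $\mathrm{MemRepL}(m,r,\varepsilon)$, for each task $\theta$**
>
> 1. Sample $8m\ell$ long-term proposals independently according to their weights, and call this library $\mathcal V$. Likewise sample $4\ell$ working proposals, and let $U$ be their sum. For independent uniform $\upsilon,\upsilon'\in[0,1]$, set
> $$\Delta^2=\max\Big\{\gamma^2,\frac{\upsilon K}{N\varepsilon^2}\Big\},\qquad\Delta'^2=\max\Big\{\varepsilon^2,\frac{\upsilon'dr}{N\varepsilon^2}\Big\}.$$
> 2. Set $\hat\theta=\mathrm{Scan}(U,\varepsilon/\sqrt{4r\ell^2})$.
> 3. Let $\tilde\theta=\mathrm{Recall}(\mathcal V,\Delta)$. A working proposal passes if it is within $6\Delta$ of $\tilde\theta$. If the passing weight is below $1/4$:
>    * set $\hat\theta=\mathrm{Recall}(\mathcal V,\gamma)$ and update the working memory with record $\hat\theta$;
>    * with probability $K/(2dr)$, reset $\Delta'$ to $\varepsilon$.
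> 4. Draw $G$ as in (R3), with $d$ columns and $\lceil C(r+\ell)\rceil$ rows. Play each normalized row $\lceil2\ell d/\Delta'^2\rceil$ times, and rescale the averages to get an estimate $y$ of $G\theta$. A long-term proposal $V$ passes if $\operatorname{dist}(y,GV)\le3\Delta'$. If the passing weight is below $1/(4m)$:
>    * play each coordinate vector $\lceil\sqrt N/4\rceil$ times and let $\hat\theta$ be the vector of averages;
>    * update the long-term memory with record $\hat\theta$.
> 5. Commit to $\hat\theta$.

The coordinate exploration in Step 4 is essentially the representation-exploration routine of [1]. It takes at most $d\sqrt N/2\le N/2$ rounds. By (6), all other exploration takes at most $C\ell^5dr/\varepsilon^2\le CN/\ell\le N/2$ rounds. The steps therefore fit into one task.

Charge $K/\varepsilon^2$ for each working update and $d\sqrt N$ for each long-term update. The sum of the charges is the *bill*. The agent observes it.

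**Lemma III.6 (The Bill Controls the Regret).** For admissible parameters, any task and any state of the memories, the conditional expected regret of the task is
$$\tilde O\big(N\varepsilon^2+\mathbb E[\text{charges in this task}]\big).$$
△

The guesses $m$ and $r$ need not be correct here. This is what will allow us to tune them online.

*Proof of Lemma III.6.* Let $e_{\rm lt}$ be the smallest $e$ for which the long-term proposals within distance $e$ of $\theta$ have weight at least $1/(8m)$. Define $e_{\rm w}$ in the same way for the working memory, with weight $1/4$. Both are determined at the start of the task. The following hold w.h.p.

**(F1)** *Step 2 has error at most $e_{\rm w}+\varepsilon$. The two calls to Recall have errors at most $\max\{\Delta,12e_{\rm lt}\}$ and $\max\{\gamma,12e_{\rm lt}\}$.* The two samples in Step 1 contain proposals within $e_{\rm lt}$ and $e_{\rm w}$ of $\theta$, except with probability $2e^{-\ell}$. Now apply (5) and Theorem III.5.

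**(F2)** *If $7\Delta+12e_{\rm lt}<e_{\rm w}$, the working memory is updated.* By (F1), every passing proposal is at distance less than $e_{\rm w}$ from $\theta$. Such proposals have weight below $1/4$.

**(F3)** *If $8\Delta'<e_{\rm lt}$, the long-term memory is updated.* W.h.p. $\|y-G\theta\|\le\Delta'$. Whenever the conclusion of (R3) holds on $V+\operatorname{span}(\theta)$,
$$\operatorname{dist}(\theta,V)\le\Delta'\ \Longrightarrow\ V\text{ passes}\ \Longrightarrow\ \operatorname{dist}(\theta,V)\le8\Delta'.\tag{8}$$
The proposals for which that conclusion fails have expected weight at most $2e^{-\ell}$. By Markov's inequality, their weight is below $1/(8m)$ w.h.p. The proposals within $8\Delta'$ of $\theta$ also have weight below $1/(8m)$. This proves (F3).

Next, a random scale $\Gamma^2=\max\{\Gamma_0^2,\upsilon Q\}$ satisfies, for every fixed $e\ge0$,
$$\mathbb E\,\Gamma^{-2}\le\frac{1+\log_+(Q/\Gamma_0^2)}{Q},\qquad e^2\,\mathbb P(\Gamma\ge e)\le\Gamma_0^2+Q\,\mathbb P(\Gamma<e).\tag{9}$$
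The first bound follows by integration. The second is trivial for $e\le\Gamma_0$. Otherwise it follows from $\mathbb P(\Gamma<e)=\min\{1,e^2/Q\}$.

Let $p_{\rm w}$ and $p_{\rm lt}$ be the probabilities of the two updates. Step 2 takes $\tilde O(r^2/\varepsilon^2)=\tilde O(N\varepsilon^2)$ rounds. By (9), the two tests at their initial scales take $\tilde O(N\varepsilon^2)$ rounds in expectation. A working update, including the effect of the possible reset, adds $\tilde O(K/\varepsilon^2)$ expected rounds.

A long-term update adds $O(d\sqrt N)$ rounds and gives $\mathbb E\|\hat\theta-\theta\|^2\le4d/\sqrt N$. By (1), the commitment that follows it costs $O(d\sqrt N)$.

It remains to bound the commitment when there is no long-term update. Let $\Delta'_0\ge\Delta'$ be the initial value of $\Delta'$, and let $e_*=(e_{\rm w}-12e_{\rm lt})_+/7$. By (F1)–(F3) and (1), this commitment costs at most
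$$CN\left(\varepsilon^2+e_{\rm lt}^2\mathbf 1\{\Delta'_0\ge e_{\rm lt}/8\}+e_*^2\mathbf 1\{\Delta\ge e_*\}\right).$$
The complements of the two indicated events force the respective updates w.h.p. By (9), the expectation is therefore at most
$$C\left(N\varepsilon^2+p_{\rm lt}\,dr/\varepsilon^2+p_{\rm w}K/\varepsilon^2\right).$$
By (6), $dr/\varepsilon^2\le d\sqrt N$. The exceptional events contribute $O(1)$. ∎

**Lemma III.7 (The Bill under Correct Guesses).** Run MemRepL with admissible parameters, starting from empty memories, on a suffix of a sequence in $\mathcal I(m,r,L)$. Its expected bill is
$$\tilde O\left(\frac{KL+md^2r}{\varepsilon^2}+mrd\sqrt N\right).$$
△

*Proof.* Let $n_{\rm lt}$ and $n_{\rm w}$ be the numbers of updates.

*Long-term memory.* Label each record by its true context, and let $\mu$ be the number of failures of this word. Its prior mass is $m^{-n_{\rm lt}}$, so (7) gives
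$$n_{\rm lt}\le\mu\log_2(4m)\le\ell\mu.$$
In each task, the proposal built from the records of the current context is determined before $G$ is drawn. By (8), w.h.p. it fails only if its distance from the task exceeds $\varepsilon$.

Fix a context $k$, and let $n_k$ be its final number of records. Each record is a task plus a noise vector. The decision to record precedes the measurements. So, given the past, the noise vector is sub-Gaussian with variance proxy $4/\sqrt N$ in every direction.

Let $\Xi_n$ contain the first $n$ noise vectors of context $k$, padded with zeros if necessary. For fixed unit vectors $a,b$, the variable $a^\top\Xi_nb$ has the same variance proxy. A union bound over $1/4$-nets gives, w.h.p. for all $k$ and $n\le S$,
$$4\|\Xi_n\|^2\le C(d+n+\ell)/\sqrt N.$$
Let $\beta^2$ be the right side at $n=n_k$.

Consider the moment just before a task $\theta$ of context $k$ is recorded. Write the earlier records of this context as the columns of $\Theta+\Xi$, where $\Theta$ contains the tasks. Let $P^\perp$ project onto the orthogonal complement of their proposal. Since $\operatorname{rank}\Theta\le r$,
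$$\|P^\perp\Theta\|\le\sigma_{r+1}(\Theta+\Xi)+\|\Xi\|\le2\|\Xi\|\le\beta.$$
Thus $A=\beta^2I+\Theta\Theta^\top$ satisfies $P^\perp AP^\perp\preceq2\beta^2I$, and so
$$\|P^\perp\theta\|^2\le2\beta^2\,\theta^\top A^{-1}\theta.$$

Appending $\theta$ multiplies $\det A$ by $1+\theta^\top A^{-1}\theta$. At a failure, this factor is at least $1+\varepsilon^2/(2\beta^2)$. In total, $\det A$ grows by a factor of at most $(1+4n_k/\beta^2)^r\le e^{r\ell}$. Context $k$ therefore has at most $r\ell(1+2\beta^2/\varepsilon^2)$ failures.

Summing over $k$ gives
$$n_{\rm lt}\le\ell^2mr+\frac{C\ell^2r}{\sqrt N\varepsilon^2}\big(m(d+\ell)+n_{\rm lt}\big).$$
By (6), the coefficient of $n_{\rm lt}$ on the right is at most $1/2$. Since $n_{\rm lt}\le S$ always,
$$\mathbb En_{\rm lt}=\tilde O\Big(mr+\frac{mrd}{\sqrt N\varepsilon^2}\Big).\tag{10}$$

*Working memory.* Call a task *familiar* if $e_{\rm lt}\le8\varepsilon$. Label a working record by its true context if its task was familiar, and by $0$ otherwise. Let $J$ be the number of zeros. This word has at most $L+2J$ runs, so its prior mass is at least $e^{-1}(S(m+1))^{-(L+2J)}$.

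On a familiar task, (F1) shows that the record is within $\gamma$ of $\theta$, and that $\tilde\theta$ is within $\Delta$ of $\theta$. If the word fails there, the record is at distance more than $6\Delta-\Delta-\gamma\ge4\gamma$ from its proposal.

Suppose the greedy rule accepts $n$ records carrying the same nonzero label. Their exterior product has norm at least $(4\gamma)^n$. Write each record as a task plus an error, and expand this product into $2^n$ terms. Terms that contain more than $r$ tasks vanish. Every other term has norm at most $(2/\gamma)^r\gamma^n$. Hence
$$n\le r\log_2(2/\gamma)<r\ell.$$
The dimension cap is thus never reached, and every failure on a familiar task causes an acceptance. The word fails at most $mr\ell+J$ times. By (7), w.h.p.,
$$n_{\rm w}=\tilde O(mr+L+J).$$

In each task counted by $J$, the scale $\Delta'$ is reset to $\varepsilon$ with probability $K/(2dr)$. By (F3), a long-term update then follows w.h.p. Consequently
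$$\frac{K}{\varepsilon^2}\,\mathbb EJ\le\frac{2dr}{\varepsilon^2}(\mathbb En_{\rm lt}+1)\le d\sqrt N(\mathbb En_{\rm lt}+1).$$
Combining the last two displays with (10) and $K\le2d^2$ proves the lemma. ∎

***3) Unknown parameters.*** Since the bill is observable, the agent can abandon a guess as soon as it becomes expensive.

> **Algorithm 3: Adaptive MemRepL**
>
> Until the tasks run out, go through the budgets $b=2^jd\sqrt N$, $j=0,1,\dots$, with $\varepsilon^2=b/(SN)$.
> * If $\varepsilon>10^{-2}$, play $0$ in all remaining rounds.
> * Otherwise, go through all admissible pairs $(\hat m,\hat r)$ with $\hat m=2^i\le2S$ and $\hat r=\min\{2^{i'},d\}$, where $i,i'\ge0$. For each pair, run a fresh copy of $\mathrm{MemRepL}(\hat m,\hat r,\varepsilon)$ on the next tasks. Stop it after the task in which its bill exceeds $b$.

*Proof of Theorem III.1(a).* Let $b_{\rm last}$ be the last budget used. The charges in one task are at most $2d\sqrt N\le2b$, so each copy has a bill of at most $3b$. There are $O(\ell^2)$ copies per budget, so all bills together are $O(\ell^2b_{\rm last})$.

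The terms $N\varepsilon^2$ in Lemma III.6 sum to at most $b_{\rm last}$. Playing $0$ to the end, if this happens, costs at most $2SN\le Cb_{\rm last}$. Hence
$$\mathbb ER_{SN}=\tilde O(\mathbb Eb_{\rm last}).$$

Assume first that $mr\le S$. Then
$$SN\big((\kappa+r^2)L+md^2r\big)\le\Psi^2,\qquad mrd\sqrt N\le\Psi.$$
Choose a pair of guesses with $m\le\hat m\le2m$ and $r\le\hat r\le2r$. Let $b_*$ be the first budget above $\ell^{C}\Psi$, for a large constant $C$. Since $\Psi\ge d\sqrt N$, we have $b_*=\tilde O(\Psi)$.

At every budget $b\ge b_*$ with $\varepsilon\le10^{-2}$, this pair is admissible. Condition on the history when its copy starts. By Lemma III.7, its expected bill on all remaining tasks would be
$$\tilde O(\Psi^2/b+\Psi)\le b/4.$$
By Markov's inequality, the algorithm moves beyond this budget with conditional probability at most $1/4$. It never moves beyond a budget with $\varepsilon>10^{-2}$. Therefore
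$$\mathbb Eb_{\rm last}\le\sum_{j\ge0}2^j4^{-j}b_*=\tilde O(\Psi).$$

If $mr>S$, note that every sequence belongs to $\mathcal I(S,1,S)$. The case just proved gives regret $\tilde O(Sd\sqrt N)$, and here $Sd\sqrt N\le\Psi$. ∎

## IV. Consequences for WCST-Type Environments

Suppose that, as in the WCST, a fixed collection of contexts alternates for a long time. Let $\tau=S/L$ be the average number of tasks per run, and let $r\ge2$. Once $S\ge md^2/r$, the learning term in $\Psi$ is dominated by the first term. Up to logarithms, the minimax regret per task is then
$$\big(r+\sqrt{\kappa/\tau}\big)\sqrt N.$$
An agent can therefore match an oracle that knows the current representation exactly when $\tau\gtrsim\kappa/r^2$, again up to logarithms. If $m\le r$, this holds even when the context changes after every task.

Compare a policy that is told the switching times but discards its data at each switch. Draw two independent blocks of $\lfloor\tau\rfloor$ tasks from the second construction in the proof of Theorem III.1(b), each with one context, and alternate them. Every run looks new to this policy. Its regret per task is at least
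$$c\,d\sqrt{\min\{r/\tau,1\}}\,\sqrt N,$$
although there are only two contexts. It needs $\tau\gtrsim d^2/r$ to match the oracle.

For example, take $m=r=\sqrt d$ and $\tau=1$. The contexts may together span $\mathbb R^d$, so no single low-dimensional representation fits the tasks. Restarting costs $\Omega(d\sqrt N)$ per task. Algorithm 3 costs $\tilde O(\sqrt{dN})$ per task once $S\ge d^2$, which is the oracle rate.

## V. Concluding Remarks

We have determined, up to logarithmic factors, the minimax regret of linear bandits with hidden recurring contexts. Each representation is paid for once, and the cost of each return is governed by the recall complexity $\kappa$. The results concern the unit ball and tasks of length $N\ge d^2$. Shorter tasks and other action sets remain open. It is also open whether an unlabeled library can be learned at the optimal rate in polynomial time.
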